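# On the Greedy Threshold for Deletion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kash, Mitzenmacher, Thaler and Ullman showed that choosing codewords greedily gives a binary code of positive rate against an adversary who deletes a fraction $p<0.1334$ of the bits. We determine the exact limit of this procedure. For $p<1/3$, every greedy run has positive rate. For $p>1/3$, a run can stop after two codewords. Over $K$ letters the threshold is $1-1/\sqrt K$ when $K$ is a perfect square, and $1-(1+o(1))/\sqrt K$ in general. At distance $\epsilon$ below the threshold (for $K=2$ or $K$ a square), the rate is at least $\exp(-O(\epsilon^{-2}\log^3(2/\epsilon)))$. The same argument gives non-explicit codes of this rate that are list-decodable from insertions and deletions within $\epsilon$ of the optimal noise level, where the previous exponent was $\epsilon^{-10}$. We also show that the bound those authors obtain from symmetric first-order Markov chains never exceeds $0.291$.

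## 1 Introduction

A sender transmits $n$ bits, and an adversary who sees them removes up to $pn$ of them. The receiver gets the surviving bits in order, with no indication of where the gaps were. If 0110100 is sent and the second and sixth bits are removed, the receiver gets 01010. We want a codebook from which the sent string can always be recovered.

Kash, Mitzenmacher, Thaler and Ullman [9] asked which $p$ allow such codebooks to have positive rate, and gave three bounds. A greedy choice of codewords reaches $p\approx0.1334$. Uniformly random codewords reach $1-\gamma>0.1731$, where $\gamma$ is the Chvátal–Sankoff constant [3]. Codewords from a symmetric Markov chain that repeats its last bit with probability $q$ reach $1-\gamma_q$, where $\gamma_q$ is the corresponding constant for the chain. Their simulations suggested that this last bound comes close to $1/4$.

The true threshold is now known. Bukh, Guruswami and Håstad [1] constructed codes for every $p<\sqrt2-1$. Guruswami, He and Li [6] showed that the threshold is below $1/2$, and Hamai [7] recently showed that it equals $\sqrt2-1$.

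This leaves open how far the generic methods of [9] can go. For bit flips, any greedy code has positive rate all the way up to the Plotkin bound. For deletions, we show that the greedy method has its own threshold, exactly $1/3$. This is well above the bound proved for it in [9], and strictly below $\sqrt2-1$. We also prove $\gamma_q>0.709$ for every $q$. So the greedy method, offered in [9] only as a baseline, is the strongest of the three.

The closest earlier work is that of Guruswami, Haeupler and Shahrasbi [5], who determined the noise levels at which list decoding from insertions and deletions is possible. Their theorem implies that greedy binary codes have positive rate for $p<1/3$, although we have not seen this noted. At distance $\epsilon$ from the boundary, their codes have rate $\exp(-\epsilon^{-10}\log^2(1/\epsilon))$. We add two things. Section 2 constructs the small maximal codes that make the threshold sharp. Section 3 gives a short direct proof, for every alphabet, that lowers the exponent from $10$ to $2$ up to logarithms. Unlike [5], we give no efficient algorithms. Section 4 treats Markov chains.

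We write $L(x,y)$ for the length of a longest common subsequence of $x$ and $y$. A set of strings of length $n$ *corrects $t$ deletions* if $L(x,y)<n-t$ for all distinct members $x,y$. Such a code is *maximal* if no string can be added to it, that is, if every string $x$ of length $n$ has $L(x,w)\ge n-t$ for some codeword $w$. The maximal codes are exactly the possible outputs of the greedy procedure.

The *greedy threshold* for an alphabet of size $K$ is the supremum of those $p$ for which there is an $r>0$ such that, for all large $n$, every maximal code correcting $\lfloor pn\rfloor$ deletions has at least $2^{rn}$ words.

## 2 A Simple Obstruction: Two Codewords

An alternating string contains every short string, and a constant string matches the majority bit of any string. Combining these two facts is the standard obstruction to list decoding [5, Proposition 1.1]. Our observation is that the two resulting strings are far enough apart to belong to one code.

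**Theorem 2.1.** *If $(n-1)/3\le t<n$, there is a maximal binary code of length $n$ correcting $t$ deletions that has only two words.*

**Proof:** Let $k=\max(0,n-2t-1)$, so that $3k\le n$. For $b\in\{0,1\}$ put
$$w_b=(01)^k\,b^{\,n-2k}.$$
Call the last $n-2k$ bits of $w_b$ its tail.

Consider any alignment of $w_0$ with $w_1$, and suppose a tail bit of $w_0$ is matched. Its partner is a 0, so the partner precedes the whole tail of $w_1$. Only 0s follow it in $w_0$, so no tail bit of $w_1$ is matched. Thus one of the two tails is unused, and $L(w_0,w_1)\le 2k$. The hypotheses give $2k<n-t$, so $\{w_0,w_1\}$ corrects $t$ deletions.

Now take any $x\in\{0,1\}^n$. Its first $k$ bits form a subsequence of $(01)^k$. Some bit $b$ occurs at least $\lceil (n-k)/2\rceil$ times in the rest of $x$, and the tail of $w_b$ is at least this long because $3k\le n$. Hence
$$L(x,w_b)\ge\lceil (n+k)/2\rceil\ge n-t,$$
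and the code is maximal. ∎

For example, $\{0101010000,\,0101011111\}$ is a maximal code correcting three deletions. Larger alphabets admit a different construction.

**Theorem 2.2.** *Let $K\ge2$ and $k=\lceil\sqrt K\rceil$. If $1\le n-t\le\lfloor n/k\rfloor$, there is a maximal $K$-ary code of length $n$ correcting $t$ deletions that has only $k$ words.*

**Proof:** Partition the alphabet into $k$ nonempty classes of size at most $k$. For each class $A$, let $w_A$ be the string of length $n$ that cycles through the letters of $A$. These strings share no letters, so they form a code. Any $x$ of length $n$ has at least $n/k$ symbols in some class $A$, and $w_A$ contains every string over $A$ of length $\lfloor n/k\rfloor$. So $L(x,w_A)\ge n-t$. ∎

## 3 A Bound from Square Waves

To show that every maximal code is large, we construct a random string $X$ that is unlikely to be close to any fixed string.

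Let the alphabet be $\{1,\dots,K\}$. For an integer $1\le i\le K-1$, define the *advantage*
$$\operatorname{adv}_i(x,w)=(2i+1)L(x,w)-|w|-\frac{i(i+1)}{K}\,|x|.$$
For $K=2$ this is $3L(x,w)-|w|-|x|$, which is the quantity used in [5] up to normalization. We will use one property repeatedly. If $x$ is cut into consecutive pieces, then $w$ can be cut into the same number of consecutive, possibly empty, pieces so that the advantages of corresponding pieces sum to $\operatorname{adv}_i(x,w)$. To see this, cut along an optimal alignment.

Our building blocks are the square waves of Bukh and Ma [2], which also underlie [1] and [5]. The idea of bounding the total variance of the local letter frequencies of $w$ across scales comes from [5]. What is new is a direct bound on the advantage of a wave that is linear in the change of these frequencies. The last step is the usual first-moment bound for increasing chains, summed over dyadic thresholds as in work on greedy lattice animals [11].

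**Theorem 3.1.** *Fix $K\ge2$ and $0<\epsilon\le1/2$. There is a number*
$$r=\exp\!\big(-O_K(\epsilon^{-2}\log^3(2/\epsilon))\big)$$
*such that, for all large $n$, some random string $X$ of length $n$ satisfies*
$$\Pr[\operatorname{adv}_i(X,w)\ge\epsilon n]\le2^{-rn}$$
*for every string $w$ and every $1\le i\le K-1$. Moreover, $X$ always has at most $\epsilon n$ runs.*

**Proof:** Let $Q=\lceil18K^3/\epsilon\rceil$, and let $s\ge1$ be least with $138K^3s2^{-s}\le\epsilon/3$. Put
$$m=4^s,\qquad B=KQ^{2m},\qquad N=\lfloor n/B\rfloor .$$
For $1\le j\le m$, the wave $\omega_j$ is the string of length $B$ obtained by repeating the period $1^h2^h\cdots K^h$, where $h=Q^{2j-1}$. Choose $J_1,\dots,J_N$ independently and uniformly from $\{1,\dots,m\}$, and let
$$X=\omega_{J_1}\cdots\omega_{J_N}\,1^{\,n-NB}.$$
This string has at most $n/Q+1\le\epsilon n$ runs.

Fix $w$ and $i$, and drop the subscript from $\operatorname{adv}_i$. We may assume $|w|<2Kn$, since otherwise the advantage is negative.

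*Local frequencies.* For the purpose of the next definitions, pad $w$ arbitrarily to length $n'=4KNB$. For $0\le j\le m$, divide the positions into consecutive *$j$-cells* of length $Q^{2j}$. Let $f_j(y)\in\mathbb R^K$ be the vector of letter frequencies in the $j$-cell containing position $y$, and put
$$d_j(y)=\|f_{j-1}(y)-f_j(y)\|_\infty\in[0,1]\qquad(1\le j\le m).$$
On each $j$-cell, $f_j$ is the average of $f_{j-1}$. Therefore
$$\sum_y\|f_{j-1}(y)-f_j(y)\|_2^2=\sum_y\|f_{j-1}(y)\|_2^2-\sum_y\|f_j(y)\|_2^2 .$$
Summing over $j$ gives
$$\sum_{j=1}^m\sum_y d_j(y)^2\le n'.\tag{1}$$

*One wave.* We claim that for every interval $I$ of positions of $w$ with $|I|\le2KB$,
$$\operatorname{adv}(\omega_j,w_I)\le 2K\sum_{y\in I}d_j(y)+\frac{6K^3B}{Q}.\tag{2}$$
Cut $\omega_j$ into its $B/(Kh)$ periods, and cut $I$ correspondingly.

At most $|I|/Q^{2j}+1$ of the resulting intervals cross a boundary between $j$-cells. Each of these contributes at most $2K^2h$. Since $h\le B/(KQ)$, together they contribute at most $(4K^3+2K)B/Q$.

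Now consider a period whose interval lies inside one $j$-cell, and let $\beta$ be the frequency vector of that cell. Cut the interval into $I_1,\dots,I_K$, where $I_a$ corresponds to the run $a^h$. Apart from at most $2Q^{2j-2}=2h/Q$ positions, $I_a$ is a union of $(j-1)$-cells. The number of occurrences of $a$ in $I_a$ is therefore at most $\beta_a|I_a|+\eta_a$, where
$$\eta_a=\sum_{y\in I_a}d_j(y)+\frac{2h}{Q}.$$
If $\beta_a>0$ and $\ell=\min(h,\beta_a|I_a|)$, then $\ell\le h$ and $|I_a|\ge\ell/\beta_a$. It follows that
$$(2i+1)L(a^h,w_{I_a})-|I_a|\le h\Big(2i+1-\frac1{\beta_a}\Big)^{+}+2K\eta_a .$$
This also holds for $\beta_a=0$ if the positive part is read as $0$.

Suppose the positive part is nonzero for exactly $k$ letters. Their frequencies sum to at most $1$, so their reciprocals sum to at least $k^2$. Hence
$$\sum_a\Big(2i+1-\frac1{\beta_a}\Big)^{+}\le k(2i+1)-k^2\le i(i+1),$$
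where the last step is $(k-i)(k-i-1)\ge0$. This cancels the term $-i(i+1)h$ in the advantage of the period, leaving at most $2K\sum_a\eta_a$.

Summing over these periods gives at most $2K\sum_{y\in I}d_j(y)+4KB/Q$. Since $4K^3+6K\le6K^3$, this proves (2).

*From waves to chains.* Cut $w$ according to the $N+1$ blocks of $X$. The final block contributes at most $2KB$. Call a wave *active* if it contributes a positive amount. Using $L(\omega_j,w_I)\le\min(B,|I|)$, we see that the interval $I$ of an active wave satisfies $B/K\le|I|\le2KB$.

For integers $c\ge0$, let $V_c$ be the set of positions in $(cB/K,\;cB/K+3KB]$, and put
$$e_j(c)=\frac1{3KB}\sum_{y\in V_c}d_j(y)\in[0,1].$$
Each position lies in at most $3K^2$ of the sets $V_c$. By Cauchy–Schwarz and (1),
$$\sum_{j,c}e_j(c)^2\le\frac{Kn'}{B}=4K^2N.\tag{3}$$

If the $b$th wave is active, let $c_b$ be the integer for which its interval begins in $(c_bB/K,(c_b+1)B/K]$. The interval then lies in $V_{c_b}$. The intervals of active waves are disjoint and have length at least $B/K$, so $c_b$ increases strictly with $b$.

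Call a set of pairs $(b,c)$ a *chain* if it increases strictly in both coordinates, and give the pair $(b,c)$ weight $e_{J_b}(c)$. If $Z$ is the largest total weight of a chain, then (2) gives
$$\operatorname{adv}(X,w)\le6K^2BZ+\frac{6K^3n}{Q}+2KB.\tag{4}$$

*Bounding the chains.* Fix $\tau\in(0,1]$, and let $n_c$ be the number of $j$ with $e_j(c)\ge\tau$. By (3), $\sum_cn_c\le4K^2N/\tau^2$. Since the $J_b$ are independent, the probability that some chain contains $k$ pairs of weight at least $\tau$ is at most
$$\binom Nk\sum_{c_1<\dots<c_k}\ \prod_{l=1}^k\frac{n_{c_l}}m\le\frac1{(k!)^2}\Big(\frac{4K^2N^2}{m\tau^2}\Big)^k\le\Big(\frac{2eKN}{k\tau2^s}\Big)^{2k}.$$
For $k=\lceil11KN/(\tau2^s)\rceil$ this is at most $4^{-k}\le2^{-n/(2^sB)}$.

Apply this with $\tau=2^{-1},\dots,2^{-s}$, and suppose none of these $s$ events occurs. Then in any chain, the pairs with weight in $[\tau,2\tau]$ contribute at most $22KN/2^s$ for each such $\tau$. The pairs with weight below $2^{-s}$ contribute at most $N/2^s$. So $Z\le23KsN/2^s$, and (4) gives
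$$\operatorname{adv}(X,w)\le138K^3s2^{-s}n+\frac{6K^3n}{Q}+2KB<\epsilon n$$
for large $n$.

The failure probability is at most $s2^{-n/(2^sB)}$, which for large $n$ is at most $2^{-rn}$ with $r=1/(2^{s+1}B)$. Finally, $m=O_K(\epsilon^{-2}\log^2(2/\epsilon))$ and $\log B=O_K(m\log(2/\epsilon))$, so $r$ has the stated form. ∎

Our main result follows. Put
$$\lambda_K=\frac{K+i(i+1)}{K(2i+1)},\qquad\text{where } i=\lfloor\sqrt K\rfloor .$$
Then $\lambda_2=2/3$, and $\lambda_K\le1/\lfloor\sqrt K\rfloor$ with equality when $K$ is a square.

**Theorem 3.2.** *Let $0<\epsilon\le1/2$ and $0\le p\le1-\lambda_K-\epsilon$, and let $r$ be as in Theorem 3.1. For all large $n$, every maximal $K$-ary code correcting $\lfloor pn\rfloor$ deletions has at least $2^{rn}$ words.*

*The greedy threshold is exactly $1/3$ for $K=2$, and exactly $1-1/\sqrt K$ when $K$ is a perfect square. For every $K\ge2$ it lies between $1-\lambda_K$ and $1-1/\lceil\sqrt K\rceil$.*

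**Proof:** Let $\mathcal C$ be maximal. Whatever value $X$ takes, some $w\in\mathcal C$ has $L(X,w)\ge(1-p)n$. For this $w$ and $i=\lfloor\sqrt K\rfloor$,
$$\operatorname{adv}_i(X,w)\ge(2i+1)(1-p-\lambda_K)n\ge\epsilon n.$$
A union bound over $\mathcal C$ gives $1\le|\mathcal C|\,2^{-rn}$. The upper bounds on the threshold are Theorems 2.1 and 2.2. ∎

For large $K$, the greedy threshold is thus $1-(1+o(1))/\sqrt K$. By comparison, uniformly random codes reach $1-(2+o(1))/\sqrt K$ [10], and the codes of [1] reach $1-2/(K+\sqrt K)$.

The procedure in [9] draws its codewords from a restricted set $S'$. This set consists of the strings whose number of distinct subsequences of length $n-\lfloor pn\rfloor$ is at most twice the average. The average is $2^{(H(p)-p+o(1))n}$, where $H$ is the binary entropy function. The restriction does not change the threshold.

For $0<p<1/3$, a subsequence of $X$ is determined by how many bits are deleted from each run, so $X$ has at most $2^{H(\epsilon)n}$ subsequences of the given length. For small $\epsilon$, then, $X$ always lies in $S'$, and the proof of Theorem 3.2 applies unchanged.

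For $1/3<p<1/2$, a leftmost embedding in $(01)^k$ advances by one or two positions at each step. So each string $w_b$ of Theorem 2.1 has at most $(2k+1)\varphi^{2k}\le2^{0.47n}$ subsequences of a given length for large $n$, where $\varphi$ is the golden ratio. Since $H(p)-p\ge1/2$ in this range, both strings lie in $S'$, and the procedure may choose them first.

Theorem 3.1 also improves the known rate for list decoding.

**Theorem 3.3.** *Fix $K\ge2$ and $0<\epsilon\le1/2$. Suppose that $\alpha,p\ge0$ and that, for some $1\le i\le K-1$,*
$$\alpha+2ip\le2i-\frac{i(i+1)}K-\epsilon .$$
*Then for all large $n$ there is a $K$-ary code of rate $\exp(-O_K(\epsilon^{-2}\log^3(2/\epsilon)))$ that is list-decodable from $\alpha n$ insertions and $pn$ deletions, with list size independent of $n$.*

**Proof:** If $w$ is obtained from $x$ by at most $\alpha n$ insertions and $pn$ deletions, then $\operatorname{adv}_i(x,w)\ge\epsilon n$, and in particular $|w|<2Kn$.

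Draw $\lfloor2^{rn/2}\rfloor$ independent copies of $X$, and fix an integer $\ell>4K\log_2K/r$. For a given $w$, the probability that $\ell$ of the copies can produce $w$ is at most $2^{-rn\ell/2}$. There are at most $K^{2Kn}$ relevant strings $w$, so with positive probability this happens for none of them. In that case no string is drawn $\ell$ times, and the distinct copies form the required code. ∎

As $i$ and $\epsilon$ vary, these conditions cover the interior of the feasible region found in [5]. For binary codes the condition reads $\alpha+2p\le1-\epsilon$.

## 4 The Limits of First-Order Markov Chains

Let $X$ and $Y$ be independent strings of length $n$ from the symmetric binary chain that repeats its last bit with probability $q$. Let $\gamma_q=\lim_n\mathbf E\,L(X,Y)/n$. The last bound of [9] gives positive rate for $p<1-\gamma_q$, so its reach is limited by lower bounds on $\gamma_q$.

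For $q=1/2$, computation gives $\gamma_q\ge0.7926$ [8]. For general $q$, the best bound we know of is $\gamma_q\ge2-\sqrt2\approx0.586$, which follows by combining [9] with [7].

We use a left-to-right matching rule, in the tradition of [3, 4]: at each mismatch, discard the shorter of the two current runs. Its performance can be computed in closed form. Write $[k]=1+q+\dots+q^{k-1}$.

**Theorem 4.1.** *For every $0<q<1$,*
$$1-\gamma_q\le\Bigg(\sum_{k=0}^\infty\frac{1+q^k}{[1][2]\cdots[k+1]}\Bigg)^{-1}\le\frac1{2(e-1)}<0.291 .$$

**Proof:** Extend both strings indefinitely. Their run lengths are independent, with $\Pr[a=j]=(1-q)q^{j-1}$ for $j\ge1$ and mean $\mu=1/(1-q)$. After discarding at most one run, we may assume that the strings start with the same bit.

Before each step, one string has $R\ge0$ unmatched bits left in its current run, and the other is at the start of an unread run of the opposite bit. Initially $R=0$. Whenever $R=0$, a fair coin assigns the two roles.

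In a step, we read the unread run, whose length we call $b$. Of the two conflicting pieces, of lengths $R$ and $b$, we discard the shorter (the new run in case of a tie) and keep the other, of length $M=\max(R,b)$. The string from which we discarded now begins an unread run of the kept bit. We read this run, whose length we call $a$, and match $\min(M,a)$ bits. The new remainder is $R'=|M-a|$. The lengths $a$ and $b$ are independent of each other and of the past.

A *round* consists of $N$ steps, after which we discard the remainder. Define
$$u_k=\mathbf E\,q^{kR},\qquad v_k=\mathbf E\,q^{kM},$$
where the expectations also average over the $N$ steps of a round.

For a fixed integer $j\ge0$ we have $\mathbf E\min(j,a)=\mu(1-q^j)$. So a round matches $N\mu(1-v_1)$ bits in expectation. It reads $2N$ runs, and by symmetry it consumes $N\mu$ bits of each string in expectation. Rounds are independent and identically distributed, so the law of large numbers gives
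$$\gamma_q\ge1-v_1 .$$

We claim that for each fixed $k\ge0$, as $N\to\infty$,
$$[k+1]\,u_k-u_{k+1}=(1+q^k)\,v_1+o(1).\tag{5}$$

For $k=0$, the identity $R'-R=a+b-\min(R,b)-2\min(M,a)$ shows that the expected final remainder is $N\mu(u_1+2v_1-1)$. Since $R'\le\max(R,a,b)$, the final remainder is at most the longest of the $2N$ runs read, whose expected length is $O(\log N)$. As $u_0=1$, this gives (5).

For $k\ge1$, put $z=q^k$. Summing over $b$ gives
$$\mathbf E[z^M\mid R]=z^R-(qz)^R\,\frac{1-z}{1-qz},$$
and hence
$$v_k=u_k-\frac{1-z}{1-qz}\,u_{k+1}.\tag{6}$$
For $k=1$ this is already (5).

For $k\ge2$, summing over $a$ gives
$$\mathbf E[z^{R'}\mid M]=(1-q)\left(\frac{q^M-z^M}{q-z}+\frac{z\,q^M}{1-qz}\right).$$
Averaged over the round, the left side is $u_k+O(1/N)$. Therefore
$$\frac{q-z}{1-q}\,u_k+v_k=\frac{1-z^2}{1-qz}\,v_1+o(1).$$
Substituting (6) and multiplying by $(1-qz)/(1-z)$ gives (5).

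Applying (5) for $k=0,\dots,J-1$ and using $u_J\ge0$, we obtain
$$1=u_0\ge v_1\sum_{k=0}^{J-1}\frac{1+q^k}{[1][2]\cdots[k+1]}-o(1).$$
Letting $N\to\infty$ and then $J\to\infty$ proves the first inequality of the theorem.

For the second, $q^j+q^{k-j}\le1+q^k$ for $0\le j\le k$, so $(1+q^k)/[k+1]\ge2/(k+1)$. Also $[j]\le j$. The $k$th term of the series is thus at least $2/(k+1)!$, and the series is at least $2(e-1)$. ∎

No choice of $q$, therefore, brings the Markov chain bound of [9] up to $1/3$. Theorem 4.1 does not decide whether $\gamma_q$ tends to $3/4$, as the simulations in [9] suggested.

## 5 Conclusion

For binary strings, the methods of [9] now fall in a strict order. The Markov chain bound, which includes uniform codewords, stops below $0.291$. The greedy procedure is guaranteed to give positive rate up to $1/3$ and no further. The best codes reach $\sqrt2-1$. In particular, for $1/3<p<\sqrt2-1$ there are maximal codes of exponential size and maximal codes of size two, with the same length and the same error-correcting ability.

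Several questions remain. Our failing runs use specially chosen codewords, and we do not know whether a random order, or a bounded number of exchanges at each step, takes the greedy procedure past $1/3$. For non-square $K\ge3$, the two bounds in Theorem 3.2 do not meet. We also do not know whether the rates in Theorems 3.2 and 3.3 can be made polynomial in $\epsilon$. Finally, the behavior of $\gamma_q$ as $q\to1$ is still open.
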